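\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}
\title{A Short Proof of the Zhao--Zhang Theorem on PD Control of Uncertain Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article concerns second order uncertain stochastic systems in which the input enters both the drift and the diffusion, the setpoint is an equilibrium, and the uncertainty is described by bounds on partial derivatives. Zhao and Zhang proved that proportional-derivative (PD) control stabilizes such a class in mean square when the input gain of the diffusion is below one threshold, and cannot do so once this gain reaches the positive root of a quartic. We give a short, self-contained proof of the whole theorem. The first half is reduced to two scalar inequalities. The second half follows from completing one square, which rules out not only PD control but every nonanticipative input of finite mean energy on bounded time intervals. We also reprove their companion criterion for linear systems when the coefficients are scalars, and show by a two-dimensional example that the matrix form stated in their preprint is false.
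\end{abstract}

\section{Introduction}
A basic question about any feedback law is how much uncertainty it can tolerate. For the proportional-integral-derivative (PID) control and its PD variant, a mathematical answer has been developed over the past decade. Zhao and Guo constructed stabilizing gains for second order nonlinear plants with bounded derivatives \cite{ZG1}, and later for nonaffine multivariable plants \cite{ZG2}. Exact gain regions for deterministic plants were found recently in \cite{Zhao,ZZG}. Stochastic plants whose diffusion does not involve the input are treated in \cite{ZhZG,QZ}.

When the input does enter the diffusion, a larger gain also injects more noise. Zhao and Zhang \cite[Theorem 1]{ZZ} quantified this effect by two thresholds $M_1^*$ and $M_2^*$ for the bound $M$ on the input gain of the diffusion: PD control succeeds if $M<M_1^*$ and fails if $M\ge M_2^*$.\footnote{All statements about \cite{ZZ} refer to the arXiv version. We have not compared it with the journal version.} Theirs is the only proof we know of. For the first half, they represent the closed loop by state-dependent matrices and import a matrix estimate from \cite{ZG2}. For the second half, they derive the second moment equations, reduce them by a Kronecker product to a $3\times3$ matrix, and apply the Routh--Hurwitz criterion. A separate lemma then decides when the resulting gain set is empty, by maximizing a cubic in the two gains.

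The purpose of this article is to show that none of these tools is needed. Its contributions are the following.

1) We prove the second half by one identity. For a single linear plant, a fixed combination of position and velocity has a nondecreasing second moment. The PD gains never appear in the calculation, so there is no gain set to analyze, and the conclusion extends to all admissible inputs.

2) We prove the first half with the Lyapunov function of \cite{ZZ,ZG2}, but estimate it directly from the monotonicity of the drift in the input. The assumptions and the gain set are unchanged.

3) As a supplement, not used for the main theorem, we reprove the linear criterion \cite[Theorem 2]{ZZ} for scalar coefficients and give a counterexample for $2\times2$ matrix coefficients.

The principle behind 1) is classical: an unstable mode cannot be stabilized in mean square through an input that is too noisy. See Willems and Willems \cite{WW}, the discrete-time uncertainty threshold principle \cite{AKG}, and the single-input criterion in \cite{PDV}. What we add is the observation that the quartic of \cite{ZZ} is exactly this one-mode obstruction after a change of input. No result of these papers is invoked.

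Section II formulates the problem and Section III states the results. The proofs are given in Section IV, and Section V concludes. The counterexample is verified in the Appendix.

\section{Mathematical Formulation}
\subsection{Notations and Definitions}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $I_n$ for the identity matrix. For a square matrix $P$, symmetric or not, $P\ge I_n$ means that $v^\T Pv\ge\|v\|^2$ for all $v$. Throughout, $B_t$ is a scalar standard Brownian motion on a filtered probability space, and initial states are deterministic. An input process $u$ is \emph{admissible} if it is progressively measurable and $\E\int_0^t\|u(s)\|^2\mathrm{d}s<\infty$ for every $t$.

\subsection{The Control System}
As in \cite{ZZ}, the plant is
\begin{equation}\label{sys}
\begin{aligned}
\mathrm{d}x_1&=x_2\,\mathrm{d}t,\\
\mathrm{d}x_2&=f(x_1,x_2,u)\,\mathrm{d}t+g(x_1,x_2,u)\,\mathrm{d}B_t,
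\end{aligned}
\end{equation}
with $x_1,x_2,u\in\R^n$ and unknown $f,g\in C^1(\R^{3n},\R^n)$. Given a setpoint $y^*\in\R^n$, put $z_1=x_1-y^*$, $z_2=x_2$ and $z=(z_1,z_2)$. The PD control is
\begin{equation}\label{pd}
u=-k_pz_1-k_dz_2,\qquad (k_p,k_d)\in\R^2,
\end{equation}
and the goal is
\begin{equation}\label{goal}
\lim_{t\to\infty}\E\|z(t)\|^2=0\quad\text{for all } z(0)\in\R^{2n}.
\end{equation}
The uncertainty is specified by constants $L_1,L_2,N_1,N_2>0$ and $M\ge0$.

\begin{Assumption}
$f(y^*,0,0)=g(y^*,0,0)=0$.
\end{Assumption}

\begin{Assumption}
At every point of $\R^{3n}$, and for $i=1,2$,
\[
\Big\|\frac{\partial f}{\partial x_i}\Big\|\le L_i,\quad
\frac{\partial f}{\partial u}\ge I_n,\quad
\Big\|\frac{\partial g}{\partial x_i}\Big\|\le N_i,\quad
\Big\|\frac{\partial g}{\partial u}\Big\|\le M.
\]
\end{Assumption}

\begin{Definition}
System \eqref{sys} is \emph{stabilizable by the PD control} if one pair $(k_p,k_d)$ achieves \eqref{goal} for every $f,g$ obeying Assumptions 1 and 2.
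\end{Definition}

For a quadratic form $V(z)$, the drift of $V(z(t))$ is
\[
\LL V=z_2^\T\nabla_{z_1}V+f^\T\nabla_{z_2}V+\tfrac12\,g^\T(\nabla^2_{z_2}V)\,g .
\]
We use two textbook consequences of It\^o's formula \cite{Kh,YZ}.

(A) \emph{If $V$ is positive definite and $\LL V\le-\eta V$ under \eqref{pd} for some $\eta>0$, then the solution is global and $\E V(z(t))\le \mathrm{e}^{-\eta t}V(z(0))$.}

Indeed, the coefficients are locally Lipschitz. If $\tau$ is the first time that $V\ge R$, then $\E[\mathrm{e}^{\eta(t\wedge\tau)}V(z(t\wedge\tau))]\le V(z(0))$. Thus $\mathbb{P}(\tau\le t)\le V(z(0))/R$, which excludes explosion, and Fatou's lemma gives the bound as $R\to\infty$.

(B) \emph{If $f,g$ are linear in $(z,u)$, the input is admissible and $\LL V\ge0$, then $\E V(z(t))\ge V(z(0))$.}

Indeed, in this case $\E\sup_{s\le t}\|z(s)\|^2<\infty$, so the stochastic integral in It\^o's formula is a martingale. Every PD input to a linear plant is admissible, since the closed loop is a linear equation.

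\section{Main Results}
\subsection{Uncertain Nonlinear Stochastic System}
Put $\bar k=(L_1+L_2)(k_p+k_d)$ and
\[
T_1=N_1+Mk_p,\qquad T_2=N_2+Mk_d .
\]
Let $\Omega_0(M)$ be the set of pairs $k_p,k_d>0$ such that
\begin{equation}\label{gain}
k_p^2>\bar k+k_dT_1^2,\qquad k_d^2-k_p>\bar k+k_dT_2^2 .
\end{equation}
The first threshold is
\[
M_1^*=\sup\{M>0:\Omega_0(M)\ne\emptyset\}.
\]
It is positive, because \eqref{gain} holds if we take $k_p=k_d$ large and then $M$ small. The second threshold $M_2^*$ is the unique positive solution of
\begin{equation}\label{quartic}
U(s):=4L_1s^4+4N_1s^3+2L_2s^2+2N_2s=1 .
\end{equation}

\begin{Theorem}
For the class of systems \eqref{sys} given by Assumptions 1 and 2, the following hold in every dimension $n$.

(i) If $0\le M<M_1^*$, the system is stabilizable by the PD control. More precisely, $\Omega_0(M)$ is nonempty, and each pair in it achieves \eqref{goal} at an exponential rate for the whole class.

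(ii) If $M\ge M_2^*$, the system is not stabilizable by the PD control. In fact, there are a linear plant in the class and an initial state for which no admissible input gives $\E\|z(t)\|^2\to0$.
\end{Theorem}

\begin{Remark}
This contains \cite[Theorem 1]{ZZ} in full. The last sentence of (ii) goes further. It covers nonlinear, time-varying and dynamic controllers, even ones that know the plant, provided that their input is admissible.
\end{Remark}

\subsection{Uncertain Linear Stochastic System}
Now let
\begin{equation}\label{lin}
f=az_1+bz_2+u,\qquad g=cz_1+dz_2+eu,
\end{equation}
where the unknown constants $a,b,c,d,e$ have norms at most $L_1,L_2,N_1,N_2,M$, respectively. With $\bar k_1=k_p-L_1$ and $\bar k_2=k_d-L_2$, define
\[
\Omega=\{(k_p,k_d):\ \bar k_1>0,\ \ 2\bar k_1\bar k_2>T_1^2+\bar k_1T_2^2\}.
\]

\begin{Theorem}
Let the coefficients in \eqref{lin} range over real scalars, which is no restriction if $n=1$. A pair $(k_p,k_d)$ achieves \eqref{goal} for all these plants if and only if it lies in $\Omega$. Moreover, $\Omega\neq\emptyset$ if and only if $U(M)<1$.
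\end{Theorem}

In \cite[Theorem 2]{ZZ}, the same criterion is stated for $n\times n$ matrix coefficients. That extension fails.

\begin{Proposition}
Let $n=2$, $M=1$ and
\[
(L_1,L_2,N_1,N_2)=(0.005,\ 0.48,\ 0.0001,\ 0.0095),
\]
so that $U(M)=0.9994<1$. No pair $(k_p,k_d)$ achieves \eqref{goal} for all plants \eqref{lin} with matrix coefficients.
\end{Proposition}

\begin{Remark}
The difficulty lies in the matrix $P$ of \cite[Eqs. (62)--(63)]{ZZ}. It is used as a symmetric matrix, but its upper left block need not be symmetric when $n\ge2$. Theorem 1 of \cite{ZZ} is not affected. A similar difference between scalar and multivariable gain regions was found for deterministic PID control in \cite[Proposition 2]{Zhao}.
\end{Remark}

\section{Proofs of the Main Results}
\subsection{Proof of Theorem 1}
\emph{Part (i).} Since $M<M_1^*$, some $M'>M$ has $\Omega_0(M')\ne\emptyset$. Lowering $M'$ to $M$ only weakens \eqref{gain}, so $\Omega_0(M)\ne\emptyset$. Fix any pair in $\Omega_0(M)$.

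\emph{Step 1: (Two scalar inequalities)} By Assumptions 1 and 2, we have $\|f(x_1,x_2,0)\|\le(L_1+L_2)\|z\|$, while $\|u\|\le(k_p+k_d)\|z\|$. Integrating $\partial f/\partial u\ge I_n$ along the segment from $0$ to $u$ therefore gives
\begin{equation}\label{fb}
u^\T f\ge\|u\|^2+u^\T f(x_1,x_2,0)\ge\|u\|^2-\bar k\|z\|^2 .
\end{equation}
Also $\|g\|\le N_1\|z_1\|+N_2\|z_2\|+M\|u\|\le T_1\|z_1\|+T_2\|z_2\|$, so
\begin{equation}\label{gb}
\tfrac12\|g\|^2\le T_1^2\|z_1\|^2+T_2^2\|z_2\|^2 .
\end{equation}

\emph{Step 2: (Decay)} Following \cite{ZZ,ZG2}, take
\[
V=k_pk_d\|z_1\|^2+k_pz_1^\T z_2+\tfrac12k_d\|z_2\|^2,
\]
which is positive definite because $k_d^2>k_p>0$. As $\nabla_{z_2}V=-u$,
\[
\LL V=2k_pk_dz_1^\T z_2+k_p\|z_2\|^2-u^\T f+\tfrac12k_d\|g\|^2 .
\]
Insert \eqref{fb} and \eqref{gb}. The first term cancels the cross term of $-\|u\|^2$, leaving
\begin{align*}
\LL V\le{}&-(k_p^2-\bar k-k_dT_1^2)\|z_1\|^2\\
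&-(k_d^2-k_p-\bar k-k_dT_2^2)\|z_2\|^2 .
\end{align*}
Both brackets are positive by \eqref{gain}, so (A) proves (i).

\smallskip
\emph{Part (ii).} Put $m=M_2^*\le M$. The plant
\begin{equation}\label{bad}
f=L_1z_1+L_2z_2+u,\qquad g=N_1z_1+N_2z_2-mu
\end{equation}
satisfies Assumptions 1 and 2.

\emph{Step 1: (The unstable mode)} Whatever the input is,
\[
f=A_1z_1+A_2z_2-g/m,\qquad A_i:=L_i+N_i/m .
\]
Let $\lambda=1/(2m^2)$ and $r=\lambda-A_2$. Dividing $U(m)=1$ by $4m^4$ gives $A_1+A_2\lambda=\lambda^2$, that is, $A_1=\lambda r$. Hence $w:=z_2+rz_1$ obeys
\begin{equation}\label{mode}
\mathrm{d}w=(\lambda w-g/m)\,\mathrm{d}t+g\,\mathrm{d}B_t .
\end{equation}

\emph{Step 2: (Completing the square)} Since $2\lambda=1/m^2$,
\begin{equation}\label{square}
\LL\|w\|^2=\frac{\|w\|^2}{m^2}-\frac{2w^\T g}{m}+\|g\|^2
=\Big\|\frac wm-g\Big\|^2\ge0 .
\end{equation}
By (B), every admissible input, and in particular every PD input, satisfies
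\[
(1+r^2)\,\E\|z(t)\|^2\ge\E\|w(t)\|^2\ge\|w(0)\|^2,\qquad t\ge0 .
\]
Any initial state with $w(0)\ne0$ now proves (ii). \hfill$\square$

\begin{Remark}
The proof explains the quartic. If $g$ is regarded as the input of \eqref{bad}, the open-loop characteristic polynomial is $s^2-A_2s-A_1$, and it has one positive root. The equation $U(m)=1$ says that this root equals $1/(2m^2)$, the growth rate at which the noisy input in \eqref{mode} can no longer reduce the second moment.
\end{Remark}

\subsection{Proof of Theorem 2}
In closed loop, $f=-\alpha z_1-\beta z_2$ and $g=Cz_1+Dz_2$, where $\alpha=k_p-a$, $\beta=k_d-b$, $C=c-ek_p$ and $D=d-ek_d$. For $r\in\R$, let
\begin{equation}\label{Vr}
V_r=\|z_2+rz_1\|^2+\big[\alpha+r(\beta-r)-CD\big]\|z_1\|^2 .
\end{equation}
The bracket is chosen to remove the term $z_1^\T z_2$ from $\LL V_r$, so that
\begin{equation}\label{LVr}
\LL V_r=(C^2-2r\alpha)\|z_1\|^2+\big(D^2-2(\beta-r)\big)\|z_2\|^2 .
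\end{equation}

\emph{Sufficiency:} Gains in $\Omega$ are positive, so $|C|\le T_1$ and $|D|\le T_2$. Also $\alpha\ge\bar k_1>0$ and $\beta\ge\bar k_2$. By the definition of $\Omega$, we can choose $r$ with $T_1^2/\bar k_1<2r<2\bar k_2-T_2^2$. Both coefficients in \eqref{LVr} are then negative, and hence
\[
|CD|<2\sqrt{\alpha r(\beta-r)}\le\alpha+r(\beta-r).
\]
Thus $V_r$ is positive definite, and (A) applies.

\emph{Necessity:} Take $(a,b,c,d,e)=(L_1,L_2,N_1,N_2,-M)$, so that $(\alpha,\beta,C,D)=(\bar k_1,\bar k_2,T_1,T_2)$, and assume \eqref{goal}. The mean $\mu=\E z_1$ solves $\ddot\mu+\bar k_2\dot\mu+\bar k_1\mu=0$ and tends to zero for all initial data, so $\bar k_1>0$. Let $r=T_1^2/(2\bar k_1)$. If the gains were outside $\Omega$, then \eqref{LVr} would give $\LL V_r\ge0$. For $z_1(0)=0\ne z_2(0)$, (B) would yield $\E V_r(z(t))\ge\|z_2(0)\|^2$, contrary to \eqref{goal}.

\emph{Nonemptiness:} If $U(M)\ge1$, the plant \eqref{bad} is of the form \eqref{lin} and cannot be stabilized, so $\Omega=\emptyset$ by sufficiency. If $U(M)<1$ and $M>0$, take
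\[
k_p=2L_1+N_1/M,\qquad k_d=1/M^2-N_2/M .
\]
Then $\bar k_1>0$, $T_1=2M\bar k_1$, $T_2=1/M$, and
\[
2\bar k_1\bar k_2-T_1^2-\bar k_1T_2^2=\bar k_1\big(1-U(M)\big)/M^2>0 .
\]
If $M=0$, take any $k_p>L_1$ and then $k_d$ large. \hfill$\square$

\section{Conclusion}
Both halves of the Zhao--Zhang theorem follow from It\^o's formula applied to a quadratic form. The first half uses a form whose velocity gradient is $-u$. The second uses the squared norm of one unstable mode, and shows that the limitation at $M_2^*$ is shared by all admissible inputs. The exact stabilizability threshold of the nonlinear class is not determined here. Proposition 1 shows that, for $n=2$, the condition $M<M_2^*$ is not always sufficient for PD control.

\section*{Appendix: Proof of Proposition 1}
Suppose that some pair $(k_p,k_d)$ works for all matrix coefficients. By Theorem 2 it lies in $\Omega$, so $k_p>0$ and $h:=2\bar k_2-T_2^2>0$. For the given constants, $\bar k_2=T_2-0.4895$, and therefore $h=0.021-(T_2-1)^2$. It follows that $T_2<1.15$ and, with $\varepsilon=10^{-3}$,
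\begin{equation}\label{hb}
0<h\le21\varepsilon,\qquad 0<\bar k_2<2/3 .
\end{equation}
Let $J$ be the rotation of $\R^2$ by a right angle, so that $v^\T Jv=0$ for all $v$. Choose
\[
a=\varepsilon(3I_2+4J),\qquad \|a\|=5\varepsilon=L_1,
\]
and let $b,c,d,e$ be $L_2I_2$, $N_1I_2$, $N_2I_2$, $-I_2$. In closed loop,
\[
f=-\alpha z_1-\beta z_2+4\varepsilon Jz_1,\qquad g=T_1z_1+T_2z_2,
\]
with $\alpha=k_p-3\varepsilon$ and $\beta=\bar k_2$. Define $V_r$ by \eqref{Vr} with $C=T_1$, $D=T_2$ and $r=h/2$. Adding the contribution of $4\varepsilon Jz_1$ to \eqref{LVr}, we obtain
\[
\LL V_r=(T_1^2-h\alpha)\|z_1\|^2+8\varepsilon z_2^\T Jz_1 .
\]
Moreover, $\LL(z_2^\T Jz_1)=4\varepsilon\|z_1\|^2-\beta z_2^\T Jz_1$. Hence the form $W=V_r+(8\varepsilon/\beta)z_2^\T Jz_1$ satisfies $\LL W=\kappa\|z_1\|^2$, where, by $T_1>k_p>0$ and \eqref{hb},
\begin{align*}
\kappa&=T_1^2-hk_p+3\varepsilon h+32\varepsilon^2/\beta\\
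&\ge-h^2/4+3\varepsilon h+48\varepsilon^2\\
&=57\varepsilon^2-(h/2-3\varepsilon)^2\ge(57-7.5^2)\varepsilon^2>0 .
\end{align*}
For $z_1(0)=0\ne z_2(0)$, (B) gives $\E W(z(t))\ge\|z_2(0)\|^2$ for all $t$, which contradicts \eqref{goal}. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{ZG1} C. Zhao and L. Guo, ``On the capability of PID control for nonlinear uncertain systems,'' arXiv:1612.06498, 2016.

\bibitem{ZG2} C. Zhao and L. Guo, ``Towards a theoretical foundation of PID control for uncertain nonlinear systems,'' arXiv:2010.06864, 2020.

\bibitem{Zhao} C. Zhao, ``Exact PID and PI gain regions for uncertain non-affine MIMO systems,'' arXiv:2609.11130, 2026.

\bibitem{ZZG} C. Zhao, J. Zhu, and L. Guo, ``Necessary and sufficient criteria for global PID regulation of nonlinear uncertain system,'' arXiv:2610.32703, 2026.

\bibitem{ZhZG} J. Zhang, C. Zhao, and L. Guo, ``On PID control theory for nonaffine uncertain stochastic systems,'' \emph{J. Syst. Sci. Complex.}, doi:10.1007/s11424-022-1486-9.

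\bibitem{QZ} B. Qu and C. Zhao, ``Theory and design of extended PID control for stochastic systems with structural uncertainties,'' arXiv:2512.02467, 2025.

\bibitem{ZZ} C. Zhao and Y. Zhang, ``Understanding the capability of PD control for uncertain stochastic systems,'' arXiv:2205.04914, 2022. Journal version: \emph{IEEE Trans. Autom. Control}, vol. 69, no. 1, 2024.

\bibitem{WW} J. L. Willems and J. C. Willems, ``Feedback stabilizability for stochastic systems with state and control dependent noise,'' \emph{Automatica}, vol. 12, pp. 277--283, 1976.

\bibitem{AKG} M. Athans, R. Ku, and S. B. Gershwin, ``The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 22, no. 3, pp. 491--495, 1977.

\bibitem{PDV} S. Pushpak, A. Diwadkar, and U. Vaidya, ``Mean square stability analysis of stochastic continuous-time linear networked systems,'' arXiv:1602.02857, 2016.

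\bibitem{Kh} R. Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd ed. Springer, 2012.

\bibitem{YZ} J. Yong and X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}. Springer, 1999.
\end{thebibliography}
\end{document}
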